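# Choosing the Extra Vectors for Random Projections: The Best Choice Is Hard to Find, but One More Singular Vector Beats It

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Random projections estimate inner products more accurately when each data point also stores its norm and its inner products with $n$ extra vectors. We ask which extra vectors minimize the total asymptotic variance of the maximum likelihood estimator on a dataset of $q$ points. The choice in use, the top $n$ singular vectors, can be worse than the optimum by an unbounded factor, and we find its exact worst-case ratio in terms of an effective rank. For normalized data, an $O(q)$-approximation takes randomized polynomial time, while a $q^{1-\varepsilon}$-approximation is NP-hard. For fixed $n$ there is an approximation scheme, although the exact problem is NP-hard even for $n=1$. Nevertheless, on every dataset, the top $n+1$ singular vectors are at least as good as the best $n$ extra vectors.

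**INDEX TERMS** Approximation algorithms, maximum likelihood estimation, random projections, singular value decomposition, variance reduction.

## I. INTRODUCTION

Random projections replace long vectors by short ones from which inner products can still be estimated. Let $M\in\mathbb R^{q\times p}$ have rows $x_1^T,\dots,x_q^T$, and let $R\in\mathbb R^{k\times p}$ have i.i.d. $\mathcal N(0,1)$ entries. With $v_i=Rx_i/\sqrt k$, the number $v_i^Tv_j$ is an unbiased estimate of $x_i^Tx_j$. It takes $O(k)$ time to compute, and its variance is
$$\frac{\|x_i\|^2\|x_j\|^2+(x_i^Tx_j)^2}{k}.\tag{I.1}$$
This variance can be lowered by storing a few exact quantities with each $v_i$. Our subject is how to choose them.

### A. RELATED LITERATURE

Li, Hastie and Church [1] stored the norms and derived a maximum likelihood estimator (MLE). Kang and Wong [2] introduced an extra vector for sign random projections. Li, Kuang, Li and Kang [3] treated any number of extra vectors for Gaussian projections, and theirs is the estimator we study. Kang et al. [4] showed that, under conditions on an exponential family, optimal control variates attain the asymptotic variance of the MLE.

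For related objectives, spectral choices are known to work well. Examples are deflation in trace estimation [5], linear preprocessing for ordinary random projections [6], and projection before quantization [7]. To our knowledge, no choice of extra vectors has been compared with the optimal choice for the MLE.

Two lines of geometric work supply ideas used below. Karnin et al. [8] studied the problem of finding a hyperplane far from given points. They ruled out an approximation scheme, and used Gaussian combinations of singular vectors to obtain large margins. Shyamalkumar and Varadarajan [9] showed that near-optimal fitting subspaces lie in the span of a few data points.

### B. RANDOM PROJECTIONS WITH EXTRA VECTORS

In [3], one fixes $n$ linearly independent extra vectors and projects them along with the data. For a pair $x_i,x_j$, let $A$ be the Gram matrix of the pair together with the extra vectors, and let $D$ be that of the extra vectors alone. Every entry of $A$ is stored except $a=x_i^Tx_j$. The MLE $\hat a$ is a root of a cubic.

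**Proposition 1 ([3], Lemma 4):** If the determinant $|A|$ is nonzero, the asymptotic variance of $\hat a$ satisfies
$$\frac1{\operatorname{Var}(\hat a)}=\frac k2\left(\frac{2|D|}{|A|}+\Big(\frac{d}{da}\log|A|\Big)^2\right).$$

Let $U$ be the span of the extra vectors and $P_U$ the orthogonal projection onto it. Define the *residuals* $y_i=x_i-P_Ux_i$, and put $m_i=\|y_i\|^2$ and $b_{ij}=y_i^Ty_j$. A Schur complement gives $|A|=|D|(m_im_j-b_{ij}^2)$, and $a-b_{ij}$ is known. Proposition 1 therefore reads
$$k\operatorname{Var}(\hat a)=\phi_{ij}:=\frac{(m_im_j-b_{ij}^2)^2}{m_im_j+b_{ij}^2},\tag{I.2}$$
which is the formula of [1] applied to the residuals. We set $\phi_{ij}=0$ when $y_i,y_j$ are linearly dependent. This makes $\phi_{ij}$ continuous.

### C. FROM ADDING EXTRA VECTORS TO CHOOSING THEM

The experiments in [3] measure the root mean squared error over all pairs. The corresponding objective is
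$$\mathcal V(U)=\sum_{i,j=1}^q\phi_{ij},\qquad \mathcal V_n^*=\min_{\dim U=n}\mathcal V(U).\tag{I.3}$$
Those experiments use the top singular vectors of $M$, because they tend to make small angles with the data. This leaves a question: *how far are the singular vectors from the best extra vectors, and can the best ones be found?*

If the ordinary estimator (I.1) were applied to the residuals, the sum of its variances would be an increasing function of their spectrum, and singular vectors would be exactly optimal. The objective (I.3) is not determined by that spectrum, and it behaves differently.

### D. OUR RESULTS

Our main result is Theorem 3: the top $n+1$ singular vectors are at least as good as any $n$ extra vectors. Corollary 4 gives a version for finite $k$. Theorem 5 gives the sharp ratio for the top $n$ singular vectors, which is unbounded.

Without the additional vector, the best ratio achievable in randomized polynomial time has exponent exactly one in $q$, unless NP $\subseteq$ BPP (Theorems 7 and 8). Theorems 10 and 11 treat small $n$. All proofs are in the appendices.

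### E. NOTATION

- $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $M^TM$.
- $S_n$ is the span of the top $n$ right singular vectors of $M$, with ties broken arbitrarily.
- $T_n=\sum_{l>n}\lambda_l$ and $F_n=\sum_{l>n}\lambda_l^2$.
- The *ratio* of a subspace $U$ is $\mathcal V(U)/\mathcal V_n^*$.
- A dataset is *normalized* if every $\|x_i\|=1$, and *centered* if $\sum_ix_i=0$. Appending the rows of $-M$ centers a dataset, doubles $M^TM$, and multiplies $\mathcal V$ by four.
- We assume $n\ge1$ and $\operatorname{rank}M\ge n+2$. For smaller rank, $\mathcal V(S_n)=0$.

## II. THE TOTAL VARIANCE

We first bound $\mathcal V$ in terms of the spectrum. Nothing in this section requires normalized data.

**Lemma 2:** For every $r$ we have $\mathcal V(S_r)\le T_r^2-F_r$. Moreover,
$$\mathcal V_n^*\ \ge\ \frac{(T_n^2-F_n)^2}{T_n^2+F_n}\ \ge\ \frac12T_{n+1}^2.\tag{II.4}$$

### A. ONE MORE SINGULAR VECTOR

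At a common index, the upper and lower bounds in Lemma 2 can be far apart. However, the upper bound at $n+1$ never exceeds the first lower bound at $n$.

**Theorem 3:** For every dataset,
$$\mathcal V(S_{n+1})\ \le\ T_{n+1}^2-F_{n+1}\ \le\ \mathcal V_n^*.\tag{II.5}$$

Thus the optimal values interlace those of the singular vectors:
$$\mathcal V(S_1)\ge\mathcal V_1^*\ge\mathcal V(S_2)\ge\mathcal V_2^*\ge\cdots.$$

The comparison cannot be improved by a constant factor. For $M=I_q$ and coordinate subspaces $S_r$, we have $\mathcal V(S_r)=(q-r)(q-r-1)$. Hence $\mathcal V(S_{n+1})/\mathcal V_n^*\to1$ as $q\to\infty$.

The middle term of (II.5) also has a meaning at finite $k$. Consider the classical regression estimator
$$\check a_{ij}=(P_Ux_i)^T(P_Ux_j)+m_i\frac{(Ry_i)^T(Ry_j)}{\|Ry_i\|^2},$$
where the second term is omitted if $m_i=0$. It uses the same information as the MLE.

**Corollary 4:** Fix $k\ge1$ and any $n$ extra vectors. For each pair, take any estimator that uses the same information as the MLE and is unbiased for all admissible $a$. The sum of their exact variances is at least that of the unbiased estimators $\check a_{ij}$ with $U=S_{n+1}$ and $k+2$ projections.

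### B. THE RATIO OF THE TOP $n$ SINGULAR VECTORS

Put $\gamma=F_n/T_n^2\in(0,1)$. The number $1/\gamma$ is an effective rank of the data after $S_n$ is removed.

**Theorem 5:** For every dataset,
$$\mathcal V(S_n)\le\frac{1+\gamma}{1-\gamma}\,\mathcal V_n^*.\tag{II.6}$$
For every $n$ and every $\gamma_0\in(0,1)$, there is a sequence of centered, normalized datasets on which $S_n$ is unique, $\gamma\to\gamma_0$, and the ratio of $S_n$ tends to $(1+\gamma_0)/(1-\gamma_0)$.

For instance, an effective rank of at least 21 certifies that the choice in [3] is within ten percent of optimal.

On the other hand, three points suffice for an unbounded ratio. For small $\delta$, take
$$x_1=(1,0,0),\qquad x_2,x_3=(0,\cos\delta,\pm\sin\delta).$$
The top singular vector $(0,1,0)$ gives $\mathcal V=4\sin^2\delta$. The extra vector $x_1$, which is orthogonal to two of the three points, gives
$$\mathcal V=\frac{2\sin^42\delta}{1+\cos^22\delta}\sim16\delta^4.$$
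At $\delta=0.05$ this is about one hundred times smaller.

### C. THE GEOMETRY OF GOOD EXTRA VECTORS

The next lemma explains this example. For a unit vector $w\perp U$, put
$$t_i=w^Tx_i,\qquad c_i=\operatorname{dist}(x_i,U+\mathbb Rw)^2,$$
so that $m_i=t_i^2+c_i$. With the convention $0/0=0$, define
$$\Psi(U,w)=\Big(\sum_jm_j\Big)\sum_i\frac{c_i^2}{t_i^2+c_i}.\tag{II.7}$$

**Lemma 6:** For every $n$-dimensional $U$,
$$\tfrac18\min_w\Psi(U,w)\le\mathcal V(U)\le16\min_w\Psi(U,w).$$

So the data should be close to a space $W=U+\mathbb Rw$ of dimension $n+1$. At a given positive distance from $W$, a point contributes most to the last sum when it is *nearest* to $U$. Inside $W$, the extra vectors should therefore span a hyperplane with large margins, as in [8]. Small angles with the data do not ensure this.

## III. COMPUTING THE EXTRA VECTORS

In this section the data are normalized, as in the experiments of [3]. For statements about running time, each row is specified by a rational vector in its direction, and $\ell$ is the input length. Algorithms output rational extra vectors, so $\mathcal V$ is rational and can be evaluated exactly.

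### A. ARBITRARILY MANY EXTRA VECTORS

One obtains $S_n$ from $S_{n+1}$ by discarding the last singular vector. Lemma 6 suggests discarding a random direction instead.

**Procedure 1: Discarding a random direction**

1. Compute $S_{n+1}$ and draw a standard Gaussian vector $g$ in it.
2. Return a basis of $U=S_{n+1}\cap g^\perp$.

**Theorem 7:** With probability at least $1/2$, Procedure 1 gives $\mathcal V(U)=O(qT_{n+1}^2)$, and hence has ratio $O(q)$. The implied constants are absolute.

This ratio does not depend on the spectrum, and its exponent cannot be improved.

**Theorem 8:** Fix $\varepsilon\in(0,1)$. Finding $n$ extra vectors with ratio at most $q^{1-\varepsilon}$ is NP-hard, even for centered, normalized data with $p=2n+3$. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(n)\ell^{o(n)}$ for any computable $f$.

### B. FEW EXTRA VECTORS

For small $n$ we can search near a few data points. The following lemma adapts the idea of [9]. Since $\phi_{ij}$ is not determined by the distances of $x_i$ and $x_j$ from $U$, we apply that idea to all planes spanned by two data points.

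**Lemma 9:** Let $\xi\in(0,1)$.

1. Some $n$-dimensional subspace spanned by $n$ vectors of the form $x_i+sx_j$, $s\in\mathbb R$, has ratio at most $(1+\xi)(n+1)^4$.
2. Some $n$-dimensional subspace of the span of at most $4n^2/\xi^2$ rows has ratio at most $(1+\xi)^5$.

**Theorem 10:** Ratio $2(n+1)^4$ can be achieved in time $q^{O(n)}\ell^{O(1)}$. For $\varepsilon\in(0,1)$, ratio $1+\varepsilon$ can be achieved in time $q^{O(n^3/\varepsilon^2)}\ell^{O(1)}$.

By Theorem 8, the exponent $O(n)$ in the first statement is optimal under ETH. The next result shows that the second running time cannot be made polynomial in $1/\varepsilon$ unless P $=$ NP.

**Theorem 11:** For $n=1$, achieving ratio $1+q^{-4}$ is NP-hard.

**TABLE 1.** Total variance relative to the best $n$ extra vectors.

| Method | Vectors | Cost | Ratio at most |
|---|---|---|---|
| Singular vectors, as in [3] | $n$ | one SVD | $(1+\gamma)/(1-\gamma)$ |
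| Procedure 1 | $n$ | one SVD | $O(q)$ |
| Theorem 10 | $n$ | $q^{O(n)}\ell^{O(1)}$ | $2(n+1)^4$ |
| Theorem 10 | $n$ | $q^{O(n^3/\varepsilon^2)}\ell^{O(1)}$ | $1+\varepsilon$ |
| Singular vectors | $n+1$ | one SVD | $1$ |

## IV. CONCLUSION AND FUTURE WORK

Optimizing the extra vectors can reduce the variance by an arbitrarily large factor, and the optimum is hard even to approximate. Yet the whole gain can be obtained by storing one more singular coordinate per data point. When the remaining spectrum has large effective rank, Theorem 5 shows that there is little to gain in the first place.

Apart from Corollary 4, our results concern asymptotic variance. We have not proved them for the exact mean squared error of the MLE at small $k$. We also leave open whether one more efficiently computable vector suffices when queries and stored points come from different sets.

## APPENDICES

For a given $U$, write $C=\sum_iy_iy_i^T$ and
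$$T=\operatorname{tr}C=\sum_im_i,\qquad F=\operatorname{tr}C^2=\sum_{i,j}b_{ij}^2.$$
Put $\omega_{ij}=m_im_j-b_{ij}^2$ and $\sigma_{ij}=m_im_j+b_{ij}^2$, so that $\phi_{ij}=\omega_{ij}^2/\sigma_{ij}$.

### APPENDIX A: PROOF OF LEMMA 2

*Proof:* 1. We have $\sum\omega_{ij}=T^2-F$, $\sum\sigma_{ij}=T^2+F$, and $0\le\omega_{ij}\le\sigma_{ij}$. Using Cauchy–Schwarz for the lower bound,
$$\Phi:=\frac{(T^2-F)^2}{T^2+F}\le\mathcal V(U)\le T^2-F.$$
The upper bound at $U=S_r$ is the first claim.

2\. Regard $\Phi$ as a function of the eigenvalues $\mu_l\ge0$ of $C$. Then
$$\frac{\partial\Phi}{\partial\mu_l}=\frac{2(T^2-F)}{(T^2+F)^2}\Big[2(T-\mu_l)(T^2+F)-(T+\mu_l)(T^2-F)\Big].$$
The bracket is increasing in $F$, and $F\ge\mu_l^2$. At $F=\mu_l^2$ it equals $(T-\mu_l)^3\ge0$. So $\Phi$ is nondecreasing in each eigenvalue.

3\. The matrix $C$ is the compression of $M^TM$ to $U^\perp$. If $\dim U=n$, Cauchy interlacing gives $\mu_l\ge\lambda_{n+l}$ for the decreasingly ordered eigenvalues. This proves the first inequality in (II.4). The second follows from $F_n\le T_n^2$ and
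$$T_n^2-F_n\ge T_n^2-\lambda_{n+1}T_n=T_nT_{n+1}.\qquad∎$$

### APPENDIX B: PROOF OF LEMMA 6

*Proof:* 1. Ignore zero residuals, and let $\theta_{ij}$ be the angle between the lines through $y_i$ and $y_j$. The sine of the angle is a metric on lines. Comparing both lines with $\mathbb Rw$ gives
$$\sin\theta_{ij}\le\sqrt{c_i/m_i}+\sqrt{c_j/m_j}.$$
Hence
$$\phi_{ij}\le m_im_j\sin^4\theta_{ij}\le8\big(m_jc_i^2/m_i+m_ic_j^2/m_j\big).$$
Summing gives $\mathcal V(U)\le16\Psi(U,w)$.

2\. Now let $w$ be a top eigenvector of $C$. Every other eigenvalue is at most $T/2$, so $y_i^TCy_i\le Tt_i^2+Tc_i/2$. Therefore
$$\sum_j\omega_{ij}=Tm_i-y_i^TCy_i\ge\tfrac12Tc_i,\qquad\sum_j\sigma_{ij}\le2Tm_i.$$
Cauchy–Schwarz gives $\sum_j\phi_{ij}\ge Tc_i^2/(8m_i)$. Sum over $i$. ∎

### APPENDIX C: PROOF OF LEMMA 9

*Proof:* 1. Let $\Sigma$ be the Gram matrix of $y_i,y_j$, and let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. If $\Sigma$ is invertible, direct calculation gives
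$$1/\phi_{ij}=\tfrac12\operatorname{tr}(\Sigma^{-1}\,J\Sigma^{-1}J).$$
Both $\Sigma^{-1}$ and $J\Sigma^{-1}J$ are positive definite and decrease as $\Sigma$ increases in the semidefinite order. If $\Sigma$ is singular, $\phi_{ij}=0$. So $\phi_{ij}$ is nondecreasing in $\Sigma$. It is also homogeneous of degree two.

Let $Z=\bigcup_{i,j}\operatorname{span}(x_i,x_j)$. It follows that
$$\operatorname{dist}(z,U')\le\kappa\operatorname{dist}(z,U)\ \text{ for all }z\in Z\quad\Longrightarrow\quad\mathcal V(U')\le\kappa^4\mathcal V(U).\tag{C.8}$$

2\. By (C.8), projecting $U$ onto the row space, and then enlarging it there to dimension $n$, does not increase $\mathcal V$. We may thus assume that the rows span $\mathbb R^p$, where $p\ge n+2$. By continuity, choose $U$ with ratio at most $1+\xi$ and $U\cap Z=\{0\}$.

Write $z=z'+z''$ with $z'\in U$ and $z''\perp U$. The set $Z_1=\{z\in Z:\|z''\|=1\}$ is compact, and every element of $Z$ is a multiple of an element of $Z_1$. Choose $z_1,\dots,z_n\in Z_1$ maximizing $|\det(z_1',\dots,z_n')|$. This maximum is positive. By Cramer's rule, each $z\in Z_1$ satisfies
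$$z'=\sum_l\alpha_l(z)z_l',\qquad\alpha(z)\in[-1,1]^n.$$

3\. For a matrix $B$ with columns $B_1,\dots,B_n\in U^\perp$, let $U(B)$ be the span of the $n$ independent vectors $z_l'+B_l$. Then
$$\operatorname{dist}(z,U(B))\le\|z''-B\alpha(z)\|.$$
For $B_l=z_l''$, the right side is at most $n+1$ on $Z_1$. Part 1 follows from (C.8).

4\. Start with this $B$ and with $E=\operatorname{span}(z_1,\dots,z_n)$. We maintain $U(B)\subseteq E$. Suppose that for some $z\in Z_1$ the vector $g=z''-B\alpha(z)$ has norm greater than $1+\xi$. Enlarge $E$ to contain $z$. Then $g\in E\cap U^\perp$. With $h=g/\|g\|$, replacing $B$ by $(I-hh^T)B$ therefore preserves $U(B)\subseteq E$.

Before the replacement, $|h^TB\alpha(z)|\ge\|g\|-1>\xi$. So the replacement lowers $\|B\|_F^2$ by $\|h^TB\|^2>\xi^2/n$. Initially $\|B\|_F^2=n$, so the process stops within $n^2/\xi^2$ steps.

At that point (C.8) applies with $\kappa=1+\xi$. Each chosen element of $Z$ uses at most two rows, which proves part 2. ∎

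### APPENDIX D: PROOFS OF THEOREM 3 AND COROLLARY 4

*Proof:* 1. Put $\lambda=\lambda_{n+1}$, $\tau=T_{n+1}$, $f=F_{n+1}$ and $E=\tau^2-f\ge0$. Then
$$T_n^2-F_n=2\lambda\tau+E,\qquad T_n^2+F_n=2\lambda^2+2\lambda\tau+E+2f.$$
Expanding gives
$$(T_n^2-F_n)^2-E(T_n^2+F_n)=2\lambda^2(\tau^2+f)+2E(\lambda\tau-f).$$
All later eigenvalues are at most $\lambda$, so $f\le\lambda\tau$ and the right side is nonnegative. Lemma 2 now gives $\mathcal V(S_{n+1})\le E\le\mathcal V_n^*$.

2\. The quantity in Proposition 1 is the Fisher information for $a$. By the Cramér–Rao inequality, the competing estimators in Corollary 4 have total variance at least $\mathcal V_n^*/k\ge E/k$.

3\. Take $U=S_{n+1}$ and $k+2$ projections. If $m_i=0$, then $\check a_{ij}$ is exact. Otherwise write $y_j=(b_{ij}/m_i)y_i+z$, where $z\perp y_i$ and $\|z\|^2=\omega_{ij}/m_i$. The error of $\check a_{ij}$ is
$$m_i\,(Ry_i)^TRz/\|Ry_i\|^2.$$
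Since $Rz$ is independent of $Ry_i$, this has mean zero and variance $\omega_{ij}\,\mathbb E[1/\chi^2_{k+2}]=\omega_{ij}/k$. These variances sum to $E/k$. ∎

### APPENDIX E: PROOF OF THEOREM 5

*Proof:* 1. Dividing the upper bound of Lemma 2 by its first lower bound gives (II.6).

2\. Let $\rho=\sqrt{\gamma_0}$, and take orthonormal vectors $e_0,\dots,e_n,f_1,\dots,f_N$. The dataset consists of

- the cluster $\sqrt\rho\,e_0+\sqrt{1-\rho}\,f_i$, for $1\le i\le N$;
- $\lfloor\rho N\rfloor$ copies of $e_1$;
- $2N$ copies of each of $e_2,\dots,e_n$.

The cluster contributes the eigenvalue $\rho N+1-\rho$ along its mean, and $N-1$ eigenvalues equal to $1-\rho$. So $S_n$ is unique, and is spanned by that mean and $e_2,\dots,e_n$. As $N\to\infty$, we have $T_n\sim N$ and $F_n\sim\rho^2N^2$, so $\gamma\to\gamma_0$.

3\. Modulo $S_n$, the cluster residuals are $\sqrt{1-\rho}\,(f_i-\bar f)$, where $\bar f$ is the mean of the $f_i$. They have mutual cosines $-1/(N-1)$ and are orthogonal to $e_1$. Thus
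$$\mathcal V(S_n)\sim N^2\big[(1-\rho)^2+2\rho(1-\rho)\big]=N^2(1-\gamma_0).$$
On the other hand,
$$\mathcal V(\operatorname{span}(e_1,\dots,e_n))=N(N-1)\frac{(1-\gamma_0)^2}{1+\gamma_0}.$$
Together with (II.6), this gives the stated limit. Append the negatives of the rows to center the data. ∎

### APPENDIX F: PROOF OF THEOREM 7

*Proof:* 1. Use Lemma 6 with $w=g/\|g\|$. The numbers $c_i$ do not depend on $g$, and they sum to $\tau=T_{n+1}$. Let $g_i=g^Tx_i$ and $I=\{i:0<c_i<1/2\}$.

We have $\sum m_j=\tau+\sum t_j^2$ and $\sum t_j^2\le q$. Also $c_i^2/m_i\le c_i$, and $c_i\le2c_i^2$ for $i\notin I$. Hence
$$\Psi(U,w)\le\tau^2+2q\tau^2+\Big(\sum_jg_j^2\Big)\sum_{i\in I}\frac{c_i^2}{g_i^2}.$$

2\. For $i\in I$, the variable $g_i$ is Gaussian with variance $1-c_i>1/2$, so its density is at most $1/\sqrt\pi$. Put $\theta_i=c_i/(10\tau)$. Then
$$\sum_{i\in I}\Pr(|g_i|<\theta_i)\le\frac1{5\sqrt\pi},\qquad
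\mathbb E\sum_{i\in I}\frac{c_i^2}{g_i^2}\mathbf 1_{\{|g_i|\ge\theta_i\}}\le\frac{20\tau^2}{\sqrt\pi}.$$
By Markov's inequality, $\sum_{i\in I}c_i^2/g_i^2>100\tau^2$ has probability at most $2/(5\sqrt\pi)<1/4$. Likewise, $\sum g_j^2>4q$ has probability at most $1/4$.

So $\Psi\le403q\tau^2$ with probability greater than $1/2$. Apply Lemmas 6 and 2.

3\. Finite precision suffices. Up to constants, the argument applies to any $(n+1)$-dimensional space with $\sum c_i\le2T_{n+1}$. Moreover, $M^TM$ is rational, so Lemma 2 gives $\mathcal V_n^*\ge2^{-\ell^{O(1)}}$. Each $\phi_{ij}$ is Lipschitz in $P_U$, so the output may be rounded to polynomially many bits. ∎

### APPENDIX G: PROOF OF THEOREM 8

*Proof:* We reduce from deciding whether a graph on $\{1,\dots,K\}$ has a clique of size $n$, where $2\le n\le K$. This problem is NP-hard, and under ETH it has no $f(n)K^{o(n)}$ algorithm [10]. We may assume that the graph has an edge and that $K$ is large.

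1\. *A list of vectors.* Put
$$Q=4K^2,\qquad\eta=\frac1{8K},\qquad L=K^{\lceil30/\varepsilon\rceil},\qquad\delta=\frac1L.$$
Then $Q\delta\le\eta$. Let $\Gamma=\delta\mathbb Z\cap[-1,1]$, and let $e_0,\dots,e_n,f_1,\dots,f_{n+2}$ be the standard basis of $\mathbb R^{2n+3}$.

A *constraint* is a pair $(g,B)$ of one of the following forms:

- $g=e_l$ and $B=\{1,\dots,K\}$, for $1\le l\le n$;
- $g=Ke_l+e_{l'}$ and $B=\{K\alpha+\beta:\alpha,\beta\text{ adjacent}\}$, for $1\le l<l'\le n$.

Form a list $Z$ containing $L$ copies of each of $e_0,\dots,e_n$. For each constraint, also include
$$sg/Q-e_0\quad(s\in\Gamma),\qquad\qquad g/Q-se_0\quad(s\in\Gamma,\ \operatorname{dist}(Qs,B)\ge\eta).$$
Then $L\le|Z|\le7K^2L$, and every listed vector has norm in $[1/Q,\sqrt2]$.

2\. *A clique gives large margins.* For a clique $\alpha_1,\dots,\alpha_n$, let $\tilde w=e_0+\sum_l\alpha_le_l$. Every constraint satisfies $g^T\tilde w\in B\subseteq[0,Q/2]$. Hence $|\tilde w^Tz|\ge\eta/Q$ for all $z\in Z$. Since $\|\tilde w\|\le K^2$, the unit vector $w=\tilde w/\|\tilde w\|$ satisfies
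$$|w^Tz|\ge\frac1{32K^5}\qquad(z\in Z).$$

3\. *Large margins give a clique.* Suppose a unit vector $w\in\mathbb R^{2n+3}$ satisfies $|w^Tz|>\delta$ for all $z\in Z$. Write $w_l=w^Te_l$, and note that $w_0\ne0$. Fix a constraint and put $h=w^Tg/Q\in[-1,1]$.

If $|h|\ge|w_0|$, take $s\in\Gamma$ within $\delta$ of $w_0/h$. Then $|sh-w_0|\le\delta$, a contradiction.

So $|h|<|w_0|$. Take $s\in\Gamma$ within $\delta$ of $h/w_0$. Then $|h-sw_0|\le\delta$, so $g/Q-se_0$ is not in the list. This means $\operatorname{dist}(Qs,B)<\eta$, and therefore
$$\operatorname{dist}(w^Tg/w_0,B)<2\eta.$$

By the first type of constraint, each $w_l/w_0$ is within $2\eta$ of some $\alpha_l\in\{1,\dots,K\}$. By the second, the integer $K\alpha_l+\alpha_{l'}$ is within $2\eta(K+2)<1$ of its set $B$, and so belongs to it. The map $(\alpha,\beta)\mapsto K\alpha+\beta$ is injective on $\{1,\dots,K\}^2$. Hence the $\alpha_l$ form a clique.

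4\. *The dataset.* Take the rows $z+\delta f_r$, for $z\in Z$ and $1\le r\le n+2$. There are $q_0\le14K^3L$ of them, with squared norms in $[Q^{-2},3]$.

Suppose there is a clique. Take $w$ from step 2, and let $U=\operatorname{span}(e_0,\dots,e_n)\cap w^\perp$. Every $c_i$ equals $\delta^2$, so Lemma 6 gives
$$\mathcal V_n^*\le16\cdot3q_0\cdot q_0\,\delta^4(32K^5)^2=O(K^{16}/L^2).\tag{G.9}$$

5\. Suppose there is no clique. Consider any $n$-dimensional $U$ and any unit $w\perp U$. We use the following consequence of the Eckart–Young theorem. If $d+1$ vectors have Gram matrix $\succeq\mu I$, then their squared distances from any $d$-dimensional subspace sum to at least $\mu$.

The $n+1$ rows $e_l+\delta f_1$ have Gram matrix $\succeq I$, and each occurs at least $L$ times. So $\sum m_j\ge L$.

By step 3, some $z\in Z$ has $|w^Tz|\le\delta$. The $n+2$ rows $z+\delta f_r$ have Gram matrix $\succeq\delta^2I$. One of them therefore has $c_i\ge\delta^2/(n+2)$, and it also has $|t_i|\le2\delta$. Since $c^2/(t^2+c)$ is increasing in $c$,
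$$\frac{c_i^2}{t_i^2+c_i}\ge\frac{\delta^2}{5(n+2)^2}.$$
Lemma 6 and $n+2\le2K$ now give
$$\mathcal V_n^*\ge\frac1{160K^2L}.\tag{G.10}$$

6\. Normalizing the rows multiplies each $\phi_{ij}$ by a factor in $[1/9,Q^4]$. After normalizing, append the negatives of the rows, so that $L\le q\le28K^3L$. The bounds (G.9) and (G.10) are then separated by a factor
$$\Omega(L/K^{26})=\Omega(q/K^{29}).$$
Since $q^\varepsilon\ge K^{30}$, this exceeds $q^{1-\varepsilon}$ for large $K$. Evaluating $\mathcal V$ at an output of that ratio therefore decides whether a clique exists. The reduction takes time $K^{O(1/\varepsilon)}$ and preserves $n$, which proves both claims. ∎

### APPENDIX H: PROOF OF THEOREM 10

*Proof:* 1. We use the following result [11]. Given an integer polynomial of degree at most $d\ge2$ in $N$ variables, with coefficients of $\beta$ bits, one can decide whether it takes a positive value, and if so find a rational point where it does, in time $\beta^{O(1)}d^{O(N)}$.

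2\. Enumerate the choices of rows in Lemma 9. Part 1, with $\xi=1/4$, gives $q^{2n}$ families of subspaces, each with $N=n$ parameters. Part 2, with $\xi=\varepsilon/20$, gives $q^{O(n^2/\varepsilon^2)}$ families, each with $N=O(n^3/\varepsilon^2)$ parameters. Using the rational input vectors, each family has a spanning matrix $B$ whose entries are affine in the parameters with rational coefficients.

3\. Let $\Delta=\det(B^TB)$, and discard families with $\Delta\equiv0$. For the rational input vectors, each $\Delta b_{ij}$ is a polynomial of degree $O(n)$, and $\Delta m_i\ge0$ is a Gram determinant. Normalization multiplies $\phi_{ij}$ by a positive rational constant. So each $\phi_{ij}$ is a quotient of nonnegative polynomials of degree $O(n)$.

Omit terms whose denominator vanishes identically, since they contribute zero. Then $\mathcal V=P_1/P_2$ wherever $P_2>0$, where $P_2$ is $\Delta$ times the product of the remaining denominators. Both $P_1$ and $P_2$ are nonnegative and have degree $O(nq^2)$.

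By continuity, the family contains an $n$-dimensional subspace with $\mathcal V<\theta$ exactly when $\theta P_2-P_1$ takes a positive value. Any point where it does so gives such a subspace.

4\. We have $2^{-\ell^{O(1)}}\le\mathcal V_n^*\le q^2$. Bisection on $\theta$ therefore finds a subspace within a factor $1+\xi$ of the infimum over these families. Each test takes time $q^{O(N)}\ell^{O(1)}$. Finally, $(5/4)^2\le2$ and $(1+\varepsilon/20)^6\le1+\varepsilon$. ∎

### APPENDIX I: PROOF OF THEOREM 11

*Proof:* 1. Let $A_0$ be the adjacency matrix of a graph with $K$ vertices. Computing the integer
$$\nu=\min_{\zeta\in\{\pm1\}^K}\zeta^TA_0\zeta$$
is the NP-hard maximum cut problem [12].

Replace each vertex by $K^5$ copies and each edge by a complete bipartite graph. The new graph has $q=K^6$ vertices; call its adjacency matrix $A_1$. Take the rows of an oriented vertex–edge incidence matrix. Pad each row with ones in private coordinates until its squared norm is $K^{21}$, and normalize. The resulting Gram matrix is
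$$G=I-B,\qquad B=K^{-21}A_1,\qquad\|B\|_F\le\beta:=K^{-15}.$$

2\. By (C.8), it suffices to consider unit extra vectors $u$ in the row space. Put $t=Mu$. These vectors $t$ are exactly the solutions of $t^TG^{-1}t=1$, and so
$$\|t\|^2=1-t^TBt+O(\beta^2).$$
The residual Gram matrix is $G-tt^T$. Using $\operatorname{tr}B=0$ and $q\beta\le1$, we obtain
$$T^2=(q-1)^2+2q\,t^TBt+O(\beta),\qquad F=q-1+O(\beta),$$
$$\sum_im_i^2=q-2+\sum_it_i^4+O(\beta).$$

The identity $\phi_{ij}=m_im_j-3b_{ij}^2+4b_{ij}^4/\sigma_{ij}$ now gives
$$\mathcal V=T^2-3F+2\sum_im_i^2+\mathcal R=q^2-3q+2\sum_it_i^4+2q\,t^TBt+\mathcal R+O(\beta),$$
where $\mathcal R=\sum_{i\ne j}4b_{ij}^4/\sigma_{ij}\ge0$.

3\. Put $s=\sqrt q\,t$ and $\Delta=\big(q^{-1}\sum_i(s_i^2-1)^2\big)^{1/2}$. Then
$$\sum_it_i^4=(1+\Delta^2)/q+O(\beta).$$
Let $\zeta\in\{\pm1\}^q$ be a sign vector of $s$. We have $\|s-\zeta\|\le\sqrt q\,\Delta$ and $\|s+\zeta\|\le3\sqrt q$.

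The quadratic form of $A_0$ is multilinear, so its minimum on $[-1,1]^K$ is $\nu$. Averaging $\zeta$ over the copies of each vertex shows that $\zeta^TB\zeta\ge K^{-11}\nu$. Therefore
$$q\,t^TBt=s^TBs\ge K^{-11}\nu-3K^{-9}\Delta.$$
Since $K^{-6}\Delta^2-3K^{-9}\Delta\ge-\frac94K^{-12}$, every extra vector satisfies
$$\mathcal V\ge q^2-3q+2/q+2K^{-11}\nu-O(K^{-12}).$$

4\. Conversely, take $t$ proportional to an optimal sign vector, repeated on the copies of each vertex. Then $\Delta=O(\beta)$ and $s^TBs=K^{-11}\nu+O(\beta)$. Also $m_i\ge1/2$ and $b_{ij}=O(1/q)$ for $i\ne j$, so $\mathcal R=O(q^{-2})$. Hence
$$\mathcal V_1^*=q^2-3q+2/q+2K^{-11}\nu+O(K^{-12}).$$
An extra vector with ratio $1+q^{-4}$ determines $\mathcal V_1^*$ to within $q^{-2}=K^{-12}$. It therefore determines the integer $\nu$ to within $O(1/K)$, which is exact for large $K$. ∎
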